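# Byzantine Insiders Cost No More Than Noise: Distributed Learning via Fingerprinted Over-the-Air Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation (AirComp) averages the gradients of $K$ workers with a bandwidth that does not grow with $K$. However, it hides who sent what, and a Byzantine worker cannot be prevented from transmitting. A secret spreading code defeats outside jammers, but coherent aggregation requires all workers to share it, attackers included. We remove this obstacle by fingerprinting the shared code. For any randomized code and any bounded loss that the server can audit, colluding insiders then do essentially no more harm than outsiders. Consequently, for every fixed corruption level $c<1/2$ and arbitrary attack waveforms of any bounded power $\Lambda$, aggregation error $\epsilon$ is achievable with binary symbols, data redundancy $O(\log(1/\epsilon))$, and $O(\Lambda/(K\epsilon)^2)$ channel uses per coordinate. The additional overhead is polynomial in $K$ and independent of the model size and the training time. We derive a non-convex convergence bound and two converses. Up to a constant factor, the same bandwidth is needed against Gaussian noise alone. If the attackers know all the randomness, redundancy $\Omega(c^2/\epsilon^2)$ is needed regardless of bandwidth, unless the number of rounds is exponential.

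## I. Introduction

Training a large model is commonly divided among edge workers, which compute gradients on parts of a dataset and report them to a central server. In a wireless network, two difficulties arise together. The uplink becomes a bottleneck as workers are added, and some workers may be Byzantine and transmit whatever harms the training most.

When each worker has its own link, redundancy is an effective defense. DRACO [2] and DETOX [3] assign the same data to several workers and compare their answers. Election coding [4] adapts this idea to SignSGD with majority vote [5], and recent work combines gradient coding with compression [6]. In these models an attacker controls only its own message.

AirComp relieves the bottleneck by letting all signals add on the channel, and several defenses have been designed for it. The authors of [7] compute a geometric median by repeated over-the-air sums, and those of [8] let honest workers transmit at full power. ROTAF [9] tolerates $B$ attackers by using more than $2B$ separate slots. FedSAC [10] combines clustering with a reputation score. The last two models confine an attacker's influence to its assigned slot. In [11], a secret shared by all legitimate users is used to detect an external attacker.

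Our starting point is the Hierarchical Vote of Yang, Wu, Jiang and Shi [1], which combines redundant data allocation with AirComp. Its convergence theorem assumes that every honest vote is correct with probability above $1/(2(1-c))$, a condition that is lost as the gradient shrinks. Remark 1 of [1] also proposes a common spreading code against illegitimate transmitters, but Byzantine workers are legitimate and know that code. This leaves a basic question. Can a system keep the bandwidth of AirComp and the protection that redundancy gives on separate links, when insiders may send any waveform at any time?

### A. Contributions

We answer the question affirmatively, assuming that each worker shares private randomness with the server.

1. **Insiders reduce to outsiders (Theorem 1).** With $O(K^2\epsilon^{-2}\log(K/\epsilon))$ probe slots in expectation, knowing the shared key raises the average loss that a coalition inflicts by at most $2\epsilon$. This holds for every key distribution, bounded loss and coalition size.
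2. **Aggregation and learning (Theorems 2 and 3).** The error floor decays exponentially in the redundancy $r$, and the full spreading gain is obtained. The attackers may be stronger than all honest workers combined, and they may keep transmitting after being identified.
3. **Converses (Theorems 4 and 5).** The bandwidth is order-optimal for our allocation. Protocols whose randomness is known to the attackers have an error floor of order $c/\sqrt r$.

The tracing rule builds on Tardos' fingerprinting codes [12] and their interactive versions [13], [14]. Distributing two keys according to such a code is used in traitor tracing [15]. Our score is a single-sample estimator of the Shapley value [16], of the kind studied in [17], [18]. Inside jammers of control channels have been identified through key assignment [19], [20], in settings without coherent summation. The group allocation is that of [2], [3]. What is new, to our knowledge, is the reduction in Theorem 1, its realization on a channel that reveals only a sum, and the resulting separation from public protocols.

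### B. Organization and Notations

Section II describes the model and the scheme, Section III analyzes the scheme, Section IV gives the converses, and Section V concludes. Proofs are in the appendices.

We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the entrywise product. We set $\operatorname{sign}(0)=1$, and $\operatorname{clip}$ is the projection onto $[-1,1]$. The notation $\tilde O$ hides logarithmic factors.

## II. System Model

### A. Distributed Learning Protocol

A server and $K\ge3$ workers minimize
$$F(\omega)=\frac1{|\mathcal D|}\sum_{\xi\in\mathcal D}f(\omega,\xi),\qquad \omega\in\mathbb R^d .$$
As in [1], the server splits $\mathcal D$ into $K$ equal sub-datasets and distributes them offline. It does not compute on the data itself.

Let the redundancy $r$ divide $K$. The workers are partitioned uniformly at random into $N=K/r$ groups $\mathcal G_1,\dots,\mathcal G_N$ of size $r$. Each group receives its own $r$ sub-datasets.

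The communication task consists of $M$ *packets*. In each packet, all members of $\mathcal G_i$ hold the same vector $g_i\in[-1,1]^b$, with entries in a fixed alphabet of size $2^q$. The server must output an estimate $\hat g$ of $\bar g=\frac1N\sum_i g_i$. A packet may depend arbitrarily on everything that happened before its first transmission.

We use the channel inversion of [1] and normalize the received amplitude of an honest worker to one. In an uplink block of length $n'$, the server receives
$$y=\sum_{k\in\mathcal H}x_k+v+e,\qquad \|x_k\|^2\le n'. \tag{1}$$
Here $\mathcal H$ is the set of honest workers, $v\in\mathbb R^{n'}$ is the attack, and $e$ is white Gaussian noise. The downlink is a noiseless broadcast.

### B. Byzantine Attacks and Tolerance

A set $\mathcal B$ of $B=cK$ colluding workers, with $0<c<1/2$, is fixed before the groups are drawn. The server knows a number $\Lambda\ge\max\{B^2,K\}$ such that, in every block,
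$$\|v\|^2\le\Lambda n'\quad\text{and the noise variance is at most }\Lambda . \tag{2}$$
Attackers who transmit coherently at the honest amplitude have power $B^2$. We allow $\Lambda$ to be arbitrarily larger.

Each worker shares independent secret bits with the server, which can be delivered with the data. Time is divided into *slots*, described below. The attackers know all data, the groups, all broadcasts, and everything that happened in earlier slots. They do not know the server's current coins or the unused secret bits of honest workers. They do not observe the uplink during the current slot.

**Definition 1.** The *aggregation error* of a protocol is
$$\mathcal E=\frac1{Mb}\sum_{\text{packets}}\mathbb E\|\hat g-\bar g\|_1 .$$
The protocol is *$(c,\Lambda,\epsilon)$-tolerant* if $\mathcal E\le\epsilon$ for all inputs and all such attacks.

### C. Byzantine-Tolerant Scheme via Fingerprinted Keys

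Fix a distribution on keys and $\epsilon\in(0,1)$, and put
$$\alpha=\frac\epsilon K,\qquad \Theta=\frac{18}{\alpha}\ln\frac K\epsilon,\qquad R=\frac{23K^2}{\epsilon^2}\ln\frac K\epsilon,\qquad \gamma=\frac R{M+R}. \tag{3}$$
The server keeps a public *active set* $\mathcal A$, initially $[K]$, and a score $W_k$ for each worker, initially $0$. Write $m=|\mathcal A|$. In each slot the server secretly draws two independent keys $\kappa,\kappa'$ and a set $S\subseteq\mathcal A$, as follows.

- With probability $1-\gamma$, the slot is a *data slot* and $S=\mathcal A$.
- With probability $\gamma$, the slot is a *probe*. A size $s\in\{0,\dots,m\}$ is drawn with probability $\nu_s\propto[(s+1)(m-s+1)]^{-1/2}$, and $S$ is a uniform subset of that size.

An active worker $k$ receives the key $\kappa_k=\kappa$ if $k\in S$, and $\kappa_k=\kappa'$ otherwise. Keys are sent under one-time pads, and the type of the slot is announced only after the workers have transmitted. Inactive workers receive no key.

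At the end of a probe, the server obtains a number $\hat\ell\in[0,1]$ that measures how harmful the interference was to the key $\kappa$. For each $k\in\mathcal A$ it updates
$$W_k\leftarrow W_k+\phi_k(S)\,\hat\ell-\alpha,\qquad
\phi_k(S)=\begin{cases}\dfrac1{\nu_s\,s},&k\in S,\\[2mm]-\dfrac1{\nu_s\,(m-s)},&k\notin S.\end{cases} \tag{4}$$
Every worker with $W_k>\Theta$ is *revoked*, that is, permanently removed from $\mathcal A$. The process ends after $M$ data slots, so the expected number of probes is $R$.

### D. Model Aggregation via Spread Over-the-Air Computation

Let the spreading factor $n$ be a power of two, and let $w_1,\dots,w_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. A key is a uniform element of $[n]$.

For $u\in[-1,1]$, let $p(u)\in\{\pm1\}^n$ equal $+1$ in its first $\operatorname{round}(n(1+u)/2)$ entries and $-1$ in the others. The average of its entries is within $1/n$ of $u$. Put $m_i=|\mathcal G_i\cap\mathcal A|$. For each coordinate $j\in[b]$, an active worker $k\in\mathcal G_i$ sends
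$$x_k(j)=w_{\kappa_k}\odot p\Big(g_i(j)\min\Big\{1,\frac r{2m_i}\Big\}\Big). \tag{5}$$
These $bn$ binary symbols form one block. Inactive honest workers are silent in it. In a data slot, the server outputs
$$\hat g(j)=\operatorname{clip}\Big(\frac2{Kn}\langle w_\kappa,y(j)\rangle\Big). \tag{6}$$

A probe ends with an *audit*, which counts as part of the slot. The server announces a uniform coordinate $J\in[b]$. Every worker, active or not, reports the $q$ bits of its value $g_i(J)$. Each bit takes one block of length
$$n_0=\lceil 6\Lambda\ln(RKq/\epsilon)\rceil .$$
In that block, worker $k$ sends $\pm a_k$ according to its bit, where $a_k\in\{\pm1\}^{n_0}$ consists of fresh secret bits. All workers send simultaneously, and the server decodes $\operatorname{sign}\langle a_k,y\rangle$.

A bitwise majority in each group, with ties broken arbitrarily, gives values $\tilde g_i(J)$. Let $\tilde x_k(J)$ be the waveform (5) computed from $\tilde g_i(J)$. The server forms
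$$z(J)=y(J)-\sum_{k\in\mathcal A}\tilde x_k(J),\qquad \hat\ell=\min\Big\{1,\frac{|\langle w_\kappa,z(J)\rangle|}{Kn}\Big\}. \tag{7}$$

> **Algorithm 1: Fingerprinted AirComp.** For each packet:
> 1. The server draws the slot type, $S$, $\kappa$ and $\kappa'$, and delivers the keys.
> 2. The active workers transmit (5).
> 3. In a data slot, the server outputs (6) and moves to the next packet.
> 4. In a probe, it runs the audit, computes (7), applies (4), revokes the workers whose score exceeds $\Theta$, and returns to Step 1.

*Remark 1 (Recognizable probes).* A coalition usually recognizes a probe, because its members receive different keys, and it may then behave well. In doing so, however, it makes the interference depend on its own members' keys. The score (4) measures exactly this dependence.

*Remark 2 (Revocation).* A revoked worker loses only its access to future keys. The analysis allows it to jam at full power forever.

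## III. Performance Analysis

### A. Assumptions and Preliminaries

The following assumptions are needed only for the convergence bound.

**Assumption 1 (Smoothness and lower bound).** We have $F\ge F^*$. For a nonzero vector $L$ with nonnegative entries and all $\omega,h$,
$$F(\omega+h)\le F(\omega)+\langle\nabla F(\omega),h\rangle+\tfrac12\textstyle\sum_jL_jh_j^2 .$$

**Assumption 2 (Sample gradients).** For all $\omega,\xi,j$, we have $|\partial_jf(\omega,\xi)|\le G$. For uniform $\xi\in\mathcal D$, the variance of $\partial_jf(\omega,\xi)$ is at most $\sigma_j^2$.

We use three standard inequalities.

- *Ville.* A nonnegative supermartingale started at $1$ ever exceeds $a$ with probability at most $1/a$.
- *Hoeffding* [21]. A uniform set of $r$ workers contains at least $r/2$ attackers with probability at most $(4c(1-c))^{r/2}$.
- *McDiarmid* [22]. If changing one of $K$ independent arguments changes a function by at most $h$, then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Kh^2))$.

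**Lemma 1.** Let $m\ge1$, let $S$ be drawn as in a probe, and let $\Phi$ be any real function on the subsets of $\mathcal A$. Then:

1. $\sum_{k\in\mathcal A}\mathbb E[\phi_k(S)\Phi(S)]=\Phi(\mathcal A)-\Phi(\emptyset)$.
2. $\mathbb E[\phi_k(S)\Phi(S)]=0$ if $\Phi(S)$ does not depend on whether $k\in S$.
3. $\mathbb E\,\phi_k(S)^2\le18$ and $|\phi_k(S)|\le5\sqrt m$.

*Proof.* See Appendix A. ∎

### B. Byzantine-Tolerant Error Bound

We first study the rule of Section II-C without reference to a channel. Fix a coalition $\mathcal C\subseteq[K]$ and a loss $\ell(\kappa,z)\in[0,1]$. Assume the following.

- **(H1)** Each slot produces an interference $z=\Psi\big((\kappa_k)_{k\in\mathcal C\cap\mathcal A},\zeta\big)$. The map $\Psi$ is determined by the past. Given the past, the randomness $\zeta$ is independent of the slot type, $S$, $\kappa$ and $\kappa'$.
- **(H2)** In a probe, $\hat\ell\in[0,1]$ has conditional mean $\ell(\kappa,z)$, given the past, $S$, $\kappa$, $\kappa'$ and $\zeta$.

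Define $\bar\ell(z)=\mathbb E_{\kappa''}\,\ell(\kappa'',z)$, where $\kappa''$ is a fresh key. This is the loss that an outsider would cause with the same interference.

**Theorem 1.** Under (H1) and (H2), with probability at least $1-\epsilon$ no worker outside $\mathcal C$ is ever revoked. Moreover,
$$\frac1M\,\mathbb E\sum_{\text{data slots}}\ell(\kappa,z)\ \le\ \frac1M\,\mathbb E\sum_{\text{data slots}}\bar\ell(z)+2\epsilon . \tag{8}$$

*Proof.* See Appendix B. ∎

The idea is to regard the expected loss as a cooperative game in the set $S$. The gain from knowing the key is the sum of the Shapley values of this game. Workers outside $\mathcal C$ have value zero, and each of the others can accumulate only a limited amount before being revoked.

Call a group *good* if more than half of its members are honest. Let $\beta$ be the fraction of groups that are not good. Hoeffding's inequality gives
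$$\mathbb E\beta\le(4c(1-c))^{r/2},\qquad \Pr(\beta>0)\le K(4c(1-c))^{r/2}. \tag{9}$$

**Theorem 2.** For every partition into groups and every attack allowed in Section II-B, Algorithm 1 satisfies
$$\mathcal E\le2\beta+\frac{10}K\sqrt{\frac\Lambda n}+\frac2n+8\epsilon . \tag{10}$$
Its expected number of uplink channel uses is $Mbn+R(bn+qn_0)$.

*Proof.* See Appendix C. ∎

The first term accounts for groups that would also be lost on separate links. The second has the order of the error that noise of power $\Lambda$ causes in ordinary AirComp with $n$ repetitions. Attack power therefore affects the required bandwidth, but not the tolerable corruption level.

### C. Convergence Analysis in the Non-Convex Setting

In round $t$, the server announces $\omega^{(t)}$ and the indices of $A$ fresh independent uniform samples from each sub-dataset. Each worker averages the gradients of its $rA$ samples and divides by $G$. It rounds each entry to the nearest midpoint of $2^q$ equal cells of $[-1,1]$.

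Assume that $b$ divides $d$. One run of Algorithm 1 with $M=Td/b$ carries all $T$ rounds. With $\hat g^{(t)}\in[-1,1]^d$ the estimate in round $t$, the server sets
$$\omega^{(t+1)}=\omega^{(t)}-\eta\operatorname{sign}(\hat g^{(t)}).$$

**Theorem 3.** Under Assumptions 1 and 2, with $\eta=1/\sqrt{T\|L\|_1}$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\omega^{(t)})\|_1\le\sqrt{\frac{\|L\|_1}T}\Big(F(\omega^{(0)})-F^*+\frac12\Big)+\frac{2\|\sigma\|_1}{\sqrt{KA}}+2Gd\,(\mathcal E+2^{-q}),$$
where $\mathcal E$ obeys (10).

*Proof.* See Appendix D. ∎

The bound needs no symmetry of the gradient noise and no lower bound on the gradient-to-noise ratio. By (9), redundancy $r=O(\log K)$ gives $\beta=0$ with high probability. In that case there is no error floor: taking $A$, $n$, $4^q$ and $\epsilon^{-2}$ proportional to $T$ gives the rate $O(1/\sqrt T)$.

### D. Analysis of Communication and Computation Cost

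Fix $c$. Choose $r\ge 2\ln(1/\epsilon)/\ln\frac1{4c(1-c)}$, and let $n$ be the smallest power of two that is at least $\max\{1/\epsilon,\Lambda/(K\epsilon)^2\}$. Since $\Lambda\ge c^2K^2$, substituting into (9) and Theorem 2 gives the following.

**Corollary 1.** With these choices, Algorithm 1 is $(c,\Lambda,22\epsilon)$-tolerant. For $q=O(\log(1/\epsilon))$, it aggregates $D=Mb$ coordinates with
$$O\Big(\frac{\Lambda}{K^2\epsilon^2}\Big)\cdot\Big(D+\tilde O\big(K^4+bK^2/\epsilon^2\big)\Big)$$
uplink channel uses in expectation.

In training, $D=dT$, and the second summand is paid only once. If the attackers have the same power as honest workers and the noise is no stronger than their combined signal, the cost per coordinate is $O(\epsilon^{-2})$, independently of $K$. By comparison, sending every coordinate through the private codes used in the audit would cost $\tilde O(K^2)$ per coordinate.

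Each worker computes $r$ mini-batch gradients per round, and audits require no further gradients. The keys take $K\log_2n$ downlink bits per slot, which is $\log_2 n$ bits per transmitted coordinate when $b=K$.

## IV. Fundamental Limits

### A. Bandwidth Required by Noise Alone

Lee, Barnes and Özgür [23] proved lower bounds for non-interactive estimation over the Gaussian multiple-access channel. The next bound also allows feedback, shared secrets, replicated data and coding across coordinates. Its proof uses a truncated form of the fingerprinting lemma [24].

**Theorem 4.** Let input $g_i\in\{\pm1\}^D$ be known to $r_i$ workers, for $i\in[N]$. Suppose that there are no attackers and that the noise variance is $\Lambda$. Let $N^{-1/2}\le\epsilon\le1/24$. If a protocol satisfies $\mathbb E\|\hat g-\bar g\|_1\le\epsilon D$ for all inputs, then on some input its expected number of channel uses is at least
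$$\frac{\Lambda D}{\big(36\,\epsilon\sum_ir_i\big)^2}.$$

*Proof.* See Appendix E. ∎

For the group allocation, $\sum_ir_i=K$. In this range of $\epsilon$, the leading term of Corollary 1 is therefore optimal up to a constant factor. Any other allocation of the $K$ sub-datasets with redundancy $r$ has $\sum_ir_i=Kr$, and can save at most a factor $O(r^2)$.

### B. Redundancy Required by Public Protocols

Call a protocol *public* if the attackers know all of its randomness. This includes any protocol whose only secret is a spreading code shared by all workers. The encoders, the decoder and the feedback are unrestricted.

**Theorem 5.** Suppose that each worker holds at most $r$ of the inputs $g_1,\dots,g_K\in\{\pm1\}$, and that each input is held by at most $r$ workers. Consider a public protocol that uses at most
$$\tfrac1{10}\exp\big(c^2K/(32r^2)\big)$$
uplink blocks of arbitrary lengths, and assume that this bound is at least $1$. Then some input and some attack of power at most $B^2$ force
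$$\mathbb E\Big|\hat g-\frac1K\sum_i g_i\Big|\ge\frac c{5\sqrt r}.$$
The same lower bound holds for $\mathbb E|F'(\hat\omega)|$, where $\hat\omega$ is the trained model, on a one-dimensional problem satisfying Assumptions 1 and 2 with $L=2$ and $G=3$.

*Proof.* See Appendix F. ∎

For large $K$ and polynomially many blocks, a public protocol thus needs $r\ge c^2/(25\epsilon^2)$ to reach error $\epsilon$. Algorithm 1 needs only $r=O(\log(1/\epsilon))$.

## V. Conclusions

Fingerprinting the shared spreading code reduces Byzantine insiders to outside jammers. AirComp then tolerates any corruption level below one half and any bounded attack power, with logarithmic redundancy and, to leading order, a constant multiple of the bandwidth that noise alone requires. Public protocols need exponentially more redundancy.

The results assume exact channel inversion, a static coalition, a known power bound, and attackers who cannot react to the uplink within a slot. The one-time overhead, equivalent to $\tilde O(K^4)$ coordinates, comes mainly from the audits. We do not claim that it is optimal.

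## Appendix A: Proof of Lemma 1

For $|S|=s$, we have $\sum_k\phi_k(S)=(\mathbf 1_{s>0}-\mathbf 1_{s<m})/\nu_s$. This vanishes unless $S=\mathcal A$ or $S=\emptyset$, which proves part 1.

Let $U\subseteq\mathcal A\setminus\{k\}$ have size $s$. Then
$$\Pr(S=U\cup\{k\})\,\phi_k(U\cup\{k\})=\frac1{(s+1)\binom m{s+1}}=\frac1{(m-s)\binom ms}=-\Pr(S=U)\,\phi_k(U).$$
Pairing $U$ with $U\cup\{k\}$ proves part 2.

The function $[x(m+2-x)]^{-1/2}$ is convex on $(0,m+2)$ and has integral $\pi$. Hence the normalizing constant of $\nu$, which is the sum of its values at $x=1,\dots,m+1$, is at most $\pi$. For $1\le s\le m$, it follows that
$$\frac1{\nu_ss}\le\frac{\pi\sqrt{(s+1)(m-s+1)}}s\le\pi\sqrt{\frac{2m}s}.$$
By the symmetry $s\leftrightarrow m-s$, we get $|\phi_k|\le\pi\sqrt{2m}\le5\sqrt m$ and
$$\mathbb E\phi_k^2=\frac2m\sum_{s=1}^m\frac1{\nu_ss}\le\frac2m\cdot\pi\sqrt{2m}\cdot2\sqrt m<18 .\qquad∎$$

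## Appendix B: Proof of Theorem 1

Condition on the past of slot $u$, and let $\mathcal A_u$ be its active set. For $S\subseteq\mathcal A_u$, let $\Phi_u(S)$ be the expectation of $\ell(\kappa,z)$ over $\kappa,\kappa',\zeta$ when the keys are assigned according to $S$. By (H1), this function is the same for both slot types and depends only on $S\cap\mathcal C$. By (H2), in a probe,
$$\mathbb E[\phi_k(S)\hat\ell\,]=\mathbb E[\phi_k(S)\Phi_u(S)]. \tag{11}$$

*Workers outside the coalition.* Let $k\notin\mathcal C$ be active, and put $\lambda=\alpha/18$. By Lemma 1, the expectation (11) is zero and $\lambda|\phi_k\hat\ell|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{\lambda\phi_k\hat\ell}\le1+18\lambda^2\le e^{\lambda\alpha}.$$
The score does not change in data slots or after revocation. Thus $e^{\lambda W_k}$ is a supermartingale. By Ville's inequality, $k$ is revoked with probability at most $e^{-\lambda\Theta}=\epsilon/K$. A union bound proves the first claim.

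*Excess loss.* Put $\Delta_u=\Phi_u(\mathcal A_u)-\Phi_u(\emptyset)$. In a data slot, the conditional mean of $\ell(\kappa,z)$ is $\Phi_u(\mathcal A_u)$. The conditional mean of $\bar\ell(z)$ is $\Phi_u(\emptyset)$, because in both quantities all active workers receive one key and the loss is evaluated at an independent key.

Let $\tau$ be the index of the $M$-th data slot. The event $\{u\le\tau\}$ is determined by the past of slot $u$. Since $\mathbb E\tau<\infty$ and all summands are bounded,
$$X:=\mathbb E\sum_{\text{data slots}}\big(\ell(\kappa,z)-\bar\ell(z)\big)=(1-\gamma)\,\mathbb E\sum_{u\le\tau}\Delta_u .$$

Let $V_k$ be the sum of $\phi_k\hat\ell$ over the probes in which $k$ is active. By (11) and part 1 of Lemma 1,
$$\mathbb E\sum_{k=1}^KV_k=\gamma\,\mathbb E\sum_{u\le\tau}\Delta_u .$$
Slots with $\mathcal A_u=\emptyset$ contribute zero to both sides.

A score is at most $\Theta$ before its last update, so its final value is at most $\Theta+5\sqrt K$. If $P$ is the number of probes, then $V_k\le\Theta+5\sqrt K+\alpha P$ on every sample path. Using $\mathbb EP=R$ and $(1-\gamma)/\gamma=M/R$, we obtain
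$$\frac XM\le\frac{K(\Theta+5\sqrt K)}R+K\alpha\le2\epsilon .$$
The last step follows from (3) and $\ln(K/\epsilon)\ge1$. ∎

## Appendix C: Proof of Theorem 2

The count of channel uses follows from $\mathbb EP=R$. We prove (10) in three steps.

*Step 1: audits are reliable.* In an audit block, for an honest worker $k$, we have $\langle a_k,y\rangle=\pm n_0+Z$. The term $Z$ collects the other honest signals, the noise and the attack. The attack $v$ is independent of the honest sequences.

Given $a_k$ and $v$, the first two contributions are independent and sub-Gaussian, with variance proxies at most $Kn_0$ and $\Lambda n_0$. Given $v$, the term $\langle a_k,v\rangle$ is sub-Gaussian with proxy $\|v\|^2\le\Lambda n_0$. Therefore
$$\mathbb Ee^{tZ}\le e^{3\Lambda n_0t^2/2}\quad\text{for all real }t.$$
The bit is decoded incorrectly with probability at most $e^{-n_0/(6\Lambda)}\le\epsilon/(RKq)$.

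Define the *ideal run* by replacing every decoded honest bit with its true value. The expected number of honest audit bits is at most $RKq$. Hence the real and ideal runs coincide with probability at least $1-\epsilon$. Each coordinate has error at most $2$, so their aggregation errors differ by at most $2\epsilon$. From now on we consider the ideal run, in which every audit returns the true value for every good group.

*Step 2: Theorem 1 applies.* Let $\mathcal C$ consist of the attackers and the honest members of groups that are not good. There are at most $B$ workers of the second kind.

For every slot, of either type, and every $j\in[b]$, let $\tilde g_i(j)$ be the value that an audit of coordinate $j$ would return if it were announced. For each $j$, use an independent copy of the honest audit sequences and of the audit noise. In a probe, identify the actual audit with copy $J$. In a data slot these values serve only the analysis.

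Honest audit signals do not involve the keys, and the attackers see only their own keys. Thus $v$ and all $\tilde g_i(j)$ are functions of the past, the attackers' keys, and randomness independent of the slot type, $S$, $\kappa$ and $\kappa'$.

Define $z(j)$ for every $j$ as in (7). The signals of honest members of good groups cancel, leaving
$$z=v+e-\sum_{k\in\mathcal A\cap\mathcal B}\tilde x_k+\sum_{k\in\mathcal A\cap\mathcal C\cap\mathcal H}(x_k-\tilde x_k). \tag{12}$$
This proves (H1). Since $J$ is uniform and independent, (H2) holds with
$$\ell(\kappa,z)=\frac1b\sum_{j=1}^b\min\Big\{1,\frac{|\langle w_\kappa,z(j)\rangle|}{Kn}\Big\}.$$

Orthogonality of the Hadamard rows gives $\mathbb E_{\kappa''}\langle w_{\kappa''},z(j)\rangle^2=\|z(j)\|^2$. By Cauchy–Schwarz, $\bar\ell(z)\le\|z\|/(Kn\sqrt b)$. By (2) and (12), given the past and the slot type,
$$\mathbb E\|z\|\le(2\sqrt\Lambda+3B)\sqrt{bn}\le5\sqrt{\Lambda bn}.$$
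Theorem 1 now yields
$$\frac1M\,\mathbb E\sum_{\text{data slots}}\ell(\kappa,z)\le\frac5K\sqrt{\frac\Lambda n}+2\epsilon . \tag{13}$$

*Step 3: the decoding error.* In a data slot, every active worker has the key $\kappa$. By (5) and (7),
$$\frac2{Kn}\langle w_\kappa,y(j)\rangle=\frac2K\sum_{i=1}^N\tilde g_i(j)\min\{m_i,r/2\}+\varrho_j+\frac2{Kn}\langle w_\kappa,z(j)\rangle,$$
where the rounding error satisfies $|\varrho_j|\le2/n$.

Suppose that no worker outside $\mathcal C$ has been revoked. Then every good group has $m_i>r/2$ and contributes exactly $g_i(j)/N$. The contribution of any other group differs from $g_i(j)/N$ by at most $2/N$. Clipping does not increase the error and bounds it by $2$. Hence
$$\frac1b\|\hat g-\bar g\|_1\le2\beta+\frac2n+2\ell(\kappa,z).$$
The supposition fails with probability at most $\epsilon$, which adds at most $2\epsilon$ to the error. Combining this with (13) and Step 1 proves (10). ∎

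## Appendix D: Proof of Theorem 3

Write $h^{(t)}=\nabla F(\omega^{(t)})$. If $\hat g^{(t)}(j)$ and $h^{(t)}(j)$ have different signs, then $|h^{(t)}(j)|\le|G\hat g^{(t)}(j)-h^{(t)}(j)|$. Assumption 1 therefore gives
$$F(\omega^{(t+1)})-F(\omega^{(t)})\le-\eta\|h^{(t)}\|_1+2\eta\|G\hat g^{(t)}-h^{(t)}\|_1+\frac{\eta^2}2\|L\|_1 . \tag{14}$$

Given $\omega^{(t)}$, the average of the $KA$ sample gradients is unbiased for $h^{(t)}$. The variances within the sub-datasets average to at most $\sigma_j^2$, so its $j$-th entry has variance at most $\sigma_j^2/(KA)$. Quantization changes each entry by at most $G2^{-q}$. Thus
$$\frac1T\sum_t\mathbb E\|G\hat g^{(t)}-h^{(t)}\|_1\le\frac{\|\sigma\|_1}{\sqrt{KA}}+Gd\,(2^{-q}+\mathcal E).$$
Sum (14) over $t$, take expectations, use $F\ge F^*$, and divide by $\eta T$. ∎

## Appendix E: Proof of Theorem 4

Draw $\theta_1,\dots,\theta_D$ independently and uniformly from $[-1,1]$. Given $\theta$, draw independent signs $g_i(j)$ with mean $\theta_j$. Let $\Omega$ collect all secrets and coins, let $Y$ be the received sequence, and let $U$ be the expected number of channel uses under this prior. Write $\overline{\mathbb E}$ for expectation combined with averaging over $j$. Then
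$$\overline{\mathbb E}|\hat g(j)-\theta_j|\le\epsilon+N^{-1/2}\le2\epsilon .$$

*A lower bound on correlation.* Let $\psi$ be the projection onto $[-12\epsilon,12\epsilon]$, and put $\psi_j=\psi(\hat g(j)-\theta_j)$. The likelihood $p_\vartheta=\prod_i(1+g_i(j)\vartheta)/2$ satisfies
$$(1-\vartheta^2)\,\partial_\vartheta p_\vartheta=p_\vartheta\sum_i(g_i(j)-\vartheta).$$
The estimate is independent of $\theta$ given the inputs. Integrating by parts in $\theta_j$, with the inputs and the estimate fixed, gives
$$\begin{aligned}
\overline{\mathbb E}\Big[\psi_j\sum_i(g_i(j)-\theta_j)\Big]&=\overline{\mathbb E}\big[(1-\theta_j^2)\,\psi'(\hat g(j)-\theta_j)+2\theta_j\psi_j\big]\\
&\ge\frac23-\frac16-4\epsilon\ \ge\ \frac13 .
\end{aligned} \tag{15}$$
Here Markov's inequality bounds the average probability that $|\hat g(j)-\theta_j|\ge12\epsilon$ by $1/6$.

*An upper bound on correlation.* Given $\Omega$, the other inputs $g_{-i}$ and the past channel outputs, only the signals of the $r_i$ holders of $g_i$ are unknown. Their sum has expected total energy at most $r_i^2U$. A signal of energy $E$ in Gaussian noise of variance $\Lambda$ conveys at most $E/(2\Lambda)$ nats. Conditional independence of the inputs and the chain rule therefore give
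$$\sum_jI(g_i(j);Y\mid\theta,\Omega)\le I(g_i;Y\mid\theta,\Omega)\le I(g_i;Y\mid\theta,\Omega,g_{-i})\le\frac{r_i^2U}{2\Lambda}.$$

The variable $\psi_j$ is a function of $(Y,\theta,\Omega)$ and is bounded by $12\epsilon$. By Pinsker's and Jensen's inequalities,
$$\overline{\mathbb E}\big[\psi_j(g_i(j)-\theta_j)\big]\le12\epsilon\;\overline{\mathbb E}\big|\mathbb E[g_i(j)\mid Y,\theta,\Omega]-\theta_j\big|\le12\epsilon\,r_i\sqrt{\frac U{\Lambda D}} .$$
Summing over $i$ and comparing with (15) proves the claim. ∎

## Appendix F: Proof of Theorem 5

The hypothesis on the number of blocks implies $c^2K\ge32r^2\ln10\ge64r^2$. Put $\delta=0.4c/\sqrt r$. Under $P_\theta$, let the inputs be independent signs with mean $\theta$. We draw $\theta$ uniformly from $\{\pm\delta\}$.

Fix the randomness of the protocol and the receiver noise. Given the broadcasts before a block of length $n'$, each honest signal is a function of at most $r$ inputs. Divide all signals by $\sqrt{n'}$, so that $\|x_k\|\le1$, and put $X(g)=\sum_{k\in\mathcal H}x_k(g)$. The attackers send
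$$v=\mathbb E_0X-X(g)$$
if this vector has norm at most $B$, and send zero otherwise.

Define the *reference run* as the run in which the server receives $\mathbb E_0X$ plus noise in every block. Neither its broadcasts nor its output $o$ depend on $g$. The real run equals the reference run whenever $\|X(g)-\mathbb E_0X\|\le B$ in every block of the reference run.

Consider one such block. The $\chi^2$-divergence of $P_\theta$ from $P_0$ on $r$ inputs is $(1+\delta^2)^r-1$. By Cauchy–Schwarz,
$$\|\mathbb E_\theta X-\mathbb E_0X\|\le K\sqrt{e^{0.16c^2}-1}\le cK/2 .$$
Each honest signal is independent of all but at most $r^2$ of the signals, counting itself. Hence $\mathbb E_\theta\|X-\mathbb E_\theta X\|\le r\sqrt K\le cK/4$. Changing one input changes this norm by at most $2r$. McDiarmid's inequality gives
$$P_\theta\big(\|X-\mathbb E_\theta X\|>cK/2\big)\le\exp\big(-c^2K/(32r^2)\big).$$

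By a union bound over the blocks, the output equals $o$ with probability at least $0.9$ under either value of $\theta$. With $\bar g=\frac1K\sum_ig_i$, it follows that
$$\mathbb E|\hat g-\bar g|\ge0.9\,\frac{|o-\delta|+|o+\delta|}2-\frac1{\sqrt K}\ge0.9\,\delta-\frac c{8r}\ge\frac c{5\sqrt r}.$$
Averaging over the fixed randomness and noise, we conclude that some input attains this bound.

For the learning statement, give every sample in sub-dataset $i$ the loss $2\sqrt{1+\omega^2}-g_i\omega$. Assumptions 1 and 2 hold with $L=2$ and $G=3$, and
$$F'(\hat\omega)=\frac{2\hat\omega}{\sqrt{1+\hat\omega^2}}-\bar g .$$
Apply the first part to the estimate $\hat g=2\hat\omega/\sqrt{1+\hat\omega^2}$. ∎
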